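# Optimal Observational Auditing of Label Privacy under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational audit tests the label privacy of a trained model by asking an attacker to tell training labels from labels drawn from a proxy model. If the proxy is within total variation distance $\tau$ of the truth, the analysis of Kalemaj et al. (2025) shifts the argument of the privacy curve by $\tau$. With $m$ records, $c'$ guesses and significance level $\gamma$, that test can never reject once $\tau\ge\gamma c'/m$. We give a new analysis of the same game. It needs only a bound on the average proxy error, and it yields a closed-form test in which the penalty $\tau$ falls to at most $2\gamma\tau$, up to sampling error. We then determine the best possible threshold, up to lower-order terms, for every trade-off function and every additive score. For mechanisms that randomize each label separately, we also show that no other black-box audit detects asymptotically more. For example, binary randomized response can be audited with no asymptotic loss under a constant amount of shift.

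## 1 Introduction

Auditing complements a proof of differential privacy (DP) with a statistical lower bound on the privacy loss. One-run audits obtain such a bound from a single trained model, but they must randomize its training data (Steinke et al., 2023; Mahloujifar et al., 2025a). Kalemaj et al. (2025) removed this requirement for Label DP. After training, their challenger displays either the true label of each record or a label drawn from a proxy model, and the attacker guesses which it was.

An imperfect proxy helps the attacker even if the model leaks nothing, so the audit must correct for it. The main theorem of Kalemaj et al. assumes that the proxy is within total variation (TV) distance $\tau$ of the true label distribution on every record. It then runs the one-run test with the trade-off function $f(s)$ replaced by $f(\min(1,s+\tau))$. In their experiments, this correction drives the empirical $\epsilon$ to nearly zero at $\tau=0.01$, even with a million records.

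This paper determines how large the correction has to be. Our results apply to their game and their privacy hypothesis, with an arbitrary attacker, and under a weaker assumption on the proxy.

**Approach and contributions.** Absorbing $\tau$ into $f$ treats proxy error like the $\delta$ of approximate DP. It allows the errors on all records to occur together, on exactly the rare runs in which the audit rejects. But labels are independent, and an event of probability $\gamma$ cannot depend strongly on many of them. Such an event should receive only a $\gamma$ fraction of the proxy error.

There are two obstacles to making this precise. The attacker sees all displayed labels, so one label can affect every guess. In addition, the privacy hypothesis compares the mechanism with its own behavior on proxy labels, which may never occur in real data. We handle both by *pinning* a few records to values that help the attacker, until no value of any other record helps much. Each remaining record then behaves as if it were played alone. Conversely, any collection of such one-record strategies can be assembled into a private mechanism, which shows that the reduction is tight.

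Our results are as follows.

- We give a closed-form test that assumes only an average TV bound (Theorem 3). At $\gamma=0.05$, it rejects whenever the test of Kalemaj et al. does, provided $c'\ge12$ and $\tau\ge0.4\sqrt{c'}/m$. It keeps its power well past the point where theirs has none (Proposition 4).
- We give a threshold that is valid for any score and any assumption on the proxy, and prove that it is optimal up to lower-order terms (Theorems 5 and 6). The explicit error terms do not depend on the number of classes.
- For label randomizers, we show that our tests are asymptotically optimal among all black-box audits (Theorem 7). For binary randomized response, we compute exactly how much of $\epsilon$ can be certified (Corollary 8).

## 2 Background and prior work

Differential privacy is due to Dwork et al. (2006), and its $f$-DP refinement to Dong et al. (2022). Label DP protects only the label of each record (Ghazi et al., 2021; Malek Esmaeili et al., 2021). We use the simulation-based formulation of Mahloujifar et al. (2025b).

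One-run auditing was introduced by Steinke et al. (2023) and extended to $f$-DP by Mahloujifar et al. (2025a). Keinan et al. (2025) study its limits. Swanberg et al. (2025) bound attacks on many records under a known product prior, and report that their bounds have slack when the prior is not uniform.

Several works correct observational membership audits for distribution shift. Kazmi et al. (2024) work with a bound on a density ratio. Cebere et al. (2026) give two corrections. One composes $f$ with a trade-off function describing the shift, and the other discards guesses according to exact or conservative propensity scores. Tang et al. (2026) apply these methods to foundation models, and Yang et al. (2026) estimate the counterfactual distribution of attack scores. Corrections based on density ratios or propensities charge the log-odds of the shift against $\epsilon$. A TV bound does not in general control these log-odds. Even when it does, Corollary 8 shows that the charge can be unnecessary.

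The closest work is Kalemaj et al. (2025), whose main theorem we recall in Section 5. They suggest that a stronger assumption, such as a bound on Kullback–Leibler (KL) divergence, could reduce their penalty. We show that much of it can be removed with no stronger assumption, and we also cover KL bounds. We know of no earlier result that identifies the best possible correction.

Our proofs borrow several ideas. Combining leave-one-out counts with the concavity of the privacy curve comes from Mahloujifar et al. (2025a). Pinning adapts the bit-fixing arguments of Unruh (2007), Göös et al. (2016) and Coretti et al. (2018). The entropy estimate in Appendix B.3 is familiar from parallel repetition (Raz, 1998). Mechanisms that concentrate their leakage on a rare event appear in Steinke et al. (2023). Taking the worst case over plausible distributions follows sensitivity analysis for observational studies (Rosenbaum, 2002).

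## 3 Preliminaries

Fix a level $\gamma\in(0,1)$ and let $\Lambda=\ln(1/\gamma)$. A *trade-off function* is a continuous, convex, non-increasing $f\colon[0,1]\to[0,1]$ with $f(s)\le1-s$. Let $\bar f=1-f$, extended by $\bar f(s)=1$ for $s>1$. Then $\bar f$ is non-negative, non-decreasing and concave, so

$$\bar f(\lambda s)\le\lambda\bar f(s)\qquad\text{for }\lambda\ge1. \tag{1}$$

We write $\mu\approx_f\nu$ if $\mu(E)\le\bar f(\nu(E))$ and $\nu(E)\le\bar f(\mu(E))$ for all events $E$.

We condition on the public features $x_1,\dots,x_m$. The protected attributes, which we call labels, lie in an arbitrary measurable space $\mathcal Y$. Record $i$ has an unknown true label distribution $P_i$ and a known proxy $Q_i$, fixed independently of the labels. Let $\mathbf P=(P_1,\dots,P_m)$ and $\tau_i=\mathrm{TV}(P_i,Q_i)$.

A *channel* $K$ assigns an output distribution $K_y$ to each label $y$. We write $K_P=\int K_y\,P(dy)$ and $K_y(g)=\int g\,dK_y$.

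**Definition 1 (Simulation-based privacy).** A channel $K$ is *$f$-private for record $i$* if $K_y\approx_f K_{Q_i}$ for all $y\in\mathcal Y$. A mechanism $M$ on $\mathcal Y^m$ is *$f$-private* if, for all $i$ and $y_{-i}$, the channel $y\mapsto M(y,y_{-i})$ is $f$-private for record $i$.

This is $f$-SIM-DP with respect to the simulator that imputes the missing label from the proxy, which is the hypothesis audited by Kalemaj et al. *Replacement* Label DP instead requires $K_y\approx_fK_{y'}$ for all $y,y'$. It implies Definition 1, and Theorems 5–7 hold with the same proofs if it is used throughout.

In lower bounds we take the features to be distinct, so that each $P_i$ can be chosen separately and the mechanism can tell records apart.

## 4 One-run versus one-record privacy games

Algorithm 1 is the game of Kalemaj et al. with a general score. Guesses lie in a set $\mathcal A$, and $\bot$ denotes abstention. The scores $u_i(a,y,b)\in[0,1]$ are fixed in advance and equal $0$ when $a=\bot$.

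> **Algorithm 1: Scored observational attribute inference**
>
> **Input:** a mechanism $M$, proxies $Q_i$, scores $u_i$, and an attacker that makes at most $c'\le m$ guesses on every input.
>
> 1. Labels $Y_i\sim P_i$ are drawn independently, and $\theta\sim M(Y)$.
> 2. Independently draw artifacts $S_i=(b_i,Y_i')\sim\mathsf{Bernoulli}(1/2)\times Q_i$.
> 3. Display $Z_i=Y_i$ if $b_i=0$, and $Z_i=Y_i'$ if $b_i=1$.
> 4. The attacker maps $(\theta,Z)$ to $(A_1,\dots,A_m)\in(\mathcal A\cup\{\bot\})^m$.
> 5. Return $W=\sum_iU_i$, where $U_i=u_i(A_i,Y_i,b_i)$.

The attacker may know $M$, $\mathbf P$ and the proxies. The original game has $\mathcal A=\{0,1\}$ and $u_i=\mathbf 1[a=b]$. In that case we write $C$ for $W$, the number of correct guesses. An attacker is *blind* if it ignores $Z$. An example is an attacker that predicts the labels and is scored by $\mathbf 1[a=y]$.

We compare this game with one played on a single record, in which the channel may abort.

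**Definition 2 (One-record strategies).** A *strategy* for record $i$ has two parts: an $f$-private channel $K$ with a special abort output $\dagger$, and a randomized rule mapping a non-abort output and a displayed label to $\mathcal A\cup\{\bot\}$. Its *survival probability* is $\mu(y)=1-K_y(\{\dagger\})$. It is *$\xi$-balanced* for $P_i$ if

$$\mu(y)\le\gamma\ \text{ for all }y\in\mathcal Y,\qquad\int\mu\,dP_i\ge(1-\xi)\gamma .$$

Play Algorithm 1 on record $i$ alone with this strategy, treating an abort as an abstention. The *payoff* is $\mathbb E[U_i]/\gamma$ and the *rate* is $\Pr[A_i\ne\bot]/\gamma$. Define

$$V_\xi(\mathbf P)=\sup\Big\{\sum_i\text{payoff}_i\ :\ \text{all $m$ strategies are $\xi$-balanced and }\sum_i\text{rate}_i\le c'\Big\}.$$

Define $V^{\mathrm{blind}}_\xi(\mathbf P)$ in the same way, using rules that ignore the displayed label.

Aborts reflect that a mechanism needs to fool the audit only with probability $\gamma$. Balance says that no value of a single label makes this event more likely, not even a value that never occurs under $P_i$.

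## 5 Observational attribute inference under distribution shift

**The existing guarantee.** Kalemaj et al. assume $\tau_i\le\tau$ for all $i$. They put $\bar g(s)=\bar f(s+\tau)$, with inverse $\bar g^{-1}(r)=\inf\{s\ge0:\bar g(s)\ge r\}$. Given $c$ correct guesses, their test starts from $r_c=\gamma c/m$ and $h_c=\gamma(c'-c)/m$ and computes

$$h_j=\bar g^{-1}(r_{j+1}),\qquad r_j=r_{j+1}+\frac{j}{c'-j}(h_j-h_{j+1}),\qquad j=c-1,\dots,0. \tag{2}$$

It rejects if $r_0+h_0\ge c'/m$. Their theorem states that $\Pr[C\ge c]\le\gamma$ in this case.

**A closed-form guarantee.** Our first result concerns the same game and the same statistic. All proofs are in the appendices.

**Theorem 3 (Auditing $f$-DP with average distribution shift).** Let $M$ be $f$-private and let $c\le c'$. Suppose that $\frac1m\sum_i\tau_i\le\tau$ and $\max_i\tau_i\le\tau_\infty$, and put $\sigma=\min\{\tau/2,\ \tau_\infty c/m\}$. If, for some $\eta>0$,

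$$\gamma\Big(\frac{c-\Lambda/\eta}{m}-\frac32e^\eta\tau\Big)\ >\ \bar f\Big(\gamma e^\eta\Big(\frac{c'-c+\Lambda/\eta}{m}+\sigma\Big)\Big), \tag{3}$$

then $\Pr[C\ge c]<\gamma$.

One may always take $\tau_\infty=1$. The auditor rejects when $C$ reaches the smallest $c$ satisfying (3). This threshold is deterministic, so $\eta$ can be optimized freely.

Every occurrence of the shift in (3) is multiplied by $\gamma$. The constant $3/2$ cannot be replaced by one below $1$. Indeed, suppose $P_i$ and $Q_i$ each put mass $\tau$ outside the support of the other. Then an attacker makes about $\tau m$ guesses without error, even against a constant mechanism.

**Proposition 4 (Comparison).** Suppose the test (2) rejects. Then

$$\gamma\frac cm>\bar f\Big(\gamma\frac{c'-c}m+\tau\Big), \tag{4}$$

and in particular $\tau<\gamma c'/m$. Suppose also that $f$ is symmetric ($f=f^{-1}$), that $\gamma<1/2$ and $c'\ge4\Lambda$, and that

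$$\tau\ge\frac{4\gamma}{1-2\gamma}\cdot\frac{\sqrt{c'\Lambda}}m .$$

Then (3) holds with $\eta=\sqrt{\Lambda/c'}$.

The usual $(\epsilon,\delta)$ and Gaussian curves are symmetric. Some restriction in the second statement is unavoidable. Appendix D gives an example with large $\gamma$ in which the test (2) exceeds its stated level, so no valid test dominates it for all parameters.

**The optimal guarantee.** Theorem 3 uses nothing about the proxies except their distance from the truth. The next result takes the proxies themselves into account.

**Theorem 5 (Reduction to one record).** Let $M$ be $f$-private.

(a) For every attacker, with $\eta=\sqrt{\Lambda/m}$,
$$\Pr\big[W\ge V_{2\eta}(\mathbf P)+6\sqrt{m\Lambda}\big]<\gamma .$$

(b) For every blind attacker and every $\eta>0$,
$$\Pr\big[W>e^\eta V^{\mathrm{blind}}_\eta(\mathbf P)+\Lambda/\eta\big]\le\gamma .$$

Let $\mathcal P$ be any set assumed to contain $\mathbf P$. It might be defined by a maximum or average TV bound. It might also be defined by a bound on $\frac1m\sum_i\mathrm{KL}(P_i\|Q_i)$, which is the excess log-loss of the proxy. Part (a) gives the valid threshold

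$$T=\sup_{\mathbf P\in\mathcal P}V_{2\eta}(\mathbf P)+6\sqrt{m\Lambda}. \tag{5}$$

Taking the same supremum in (b) gives what we call the *blind test*.

**Theorem 6 (The threshold is optimal).** Let $\eta=\sqrt{\Lambda/m}$.

(a) Let $\gamma\le1/2$ and $\zeta=(4\Lambda/m)^{1/4}<1$, and define $f_\zeta$ by $\bar f_\zeta=\min\{1,(\frac{1+\zeta}{1-\zeta})^2\bar f\}$. For every $\mathbf P$ there are distributions $P_i'$ with $\mathrm{TV}(P_i',P_i)\le\zeta$, an $f_\zeta$-private mechanism, and an attacker such that, under $\mathbf P'$,
$$\Pr\big[W\ge V_{2\eta}(\mathbf P)-6\zeta m\big]>\gamma .$$

(b) Fix $f,\gamma,\tau$, finite sets $\mathcal Y$ and $\mathcal A$, and a finite list from which all pairs $(Q_i,u_i)$ are taken. Let $\mathcal P=\{\mathbf P:\max_i\tau_i\le\tau\}$. There are $\mathbf P\in\mathcal P$, an $f$-private mechanism, and an attacker such that $\Pr[W\ge T-o(m)]\ge\gamma-o(1)$ as $m\to\infty$.

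Part (a) is uniform over all label spaces, proxies, scores and trade-off functions. It shows that any threshold below $T-9\zeta m$ is invalid once the hypothesis is enlarged by $O(m^{-1/4})$. Part (b) needs no enlargement.

**Optimality among all audits.** One might hope to do better with a different game. A *black-box audit* is any randomized test that sees the features, the proxies, the true labels and the output of one run. It has *level* $\gamma_0$ if it rejects with probability at most $\gamma_0$ whenever $M$ is $f$-private and $\mathbf P\in\mathcal P$.

A *label randomizer* passes each $Y_i$ through an independent channel and releases the results $A_i$. We let these lie in any compact metric space $\mathcal A$. By compactifying $\mathbb R^k$, this covers additive noise on one-hot labels as well as randomized response.

**Theorem 7 (Additive scores suffice).** Let $\mathcal Y$ be finite, let $\mathcal P=\{\mathbf P:\max_i\tau_i\le\tau\}$, and let the audited mechanism be a label randomizer. Suppose the records form finitely many groups, each of size $\Omega(m)$, with a fixed proxy and a fixed law of $(Y_i,A_i)$ in each group.

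If black-box audits of some level $\gamma_0<\gamma$ reject with probability tending to $1$, then there are scores, one per group and independent of $m$, for which the level-$\gamma$ blind test rejects with probability $1-e^{-\Omega(m)}$. The test uses the guesses $A_i$, with $c'=m$ and $\eta=m^{-1/2}$.

## 6 Examples of auditing Label DP

The numbers in this section are evaluations of the bounds at $\gamma=0.05$ and $m=10^6$. They are not experimental measurements.

### 6.1 Comparison with the existing bound

Suppose an attacker makes $c'=10^5$ guesses, of which $c=95{,}000$ are correct, and that $\tau_i\le\tau$ for all $i$. The table shows the certified $\epsilon$ for pure DP.

| $\tau$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $3\cdot10^{-2}$ |
|---|---|---|---|---|
| Test (2), upper bound from (4) | 2.61 | 1.34 | no rejection | no rejection |
| Theorem 3 with $\eta=0.025$ | 2.89 | 2.85 | 2.54 | 1.78 |

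### 6.2 Auditing randomized response

Let $\mathcal Y=\{0,1\}$ and $p_\epsilon=e^\epsilon/(1+e^\epsilon)$. Randomized response with parameter $\epsilon_0$ reports each label correctly with probability $p_{\epsilon_0}$. We audit pure replacement Label DP. For a uniform proxy, this is Definition 1 after a change of parameter (Appendix A).

We use the blind test with $\eta=m^{-1/2}$, scoring the number of correctly reported labels. Let $\hat\epsilon$ be the supremum of the rejected values of $\epsilon$.

**Corollary 8 (Exact cost of the shift).**

(a) Suppose the auditor assumes $\max_i\tau_i\le\tau$. Suppose also that $\Omega(m)$ records have $\max_yQ_i(y)\le q$, where $q+\tau<p_{\epsilon_0}$. Scoring only those records gives $\hat\epsilon\to\epsilon_0$ in probability.

(b) Suppose the proxies are uniform and the auditor assumes only $\frac1m\sum_i\tau_i\le\tau$, where $\tau<p_{\epsilon_0}-\frac12$. Then, in probability,
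$$\hat\epsilon\ge\epsilon^*-o(1),\qquad\text{where }\ \epsilon^*=\ln\big((1-2\tau)(1+e^{\epsilon_0})-1\big).$$

(c) Both statements are sharp when the proxies and the true labels are uniform. Under a maximum bound $\tau\ge p_{\epsilon_0}-\frac12$, no level-$\gamma$ black-box audit rejects even $\epsilon=0$ with probability above $\gamma$. In the setting of (b), none rejects a fixed $\epsilon>\epsilon^*$ with probability above $\gamma+o(1)$.

With a uniform proxy and a maximum TV bound, the shift therefore costs nothing asymptotically until it reaches $p_{\epsilon_0}-\frac12$. At that point auditing becomes impossible.

For a finite-sample illustration, take uniform proxies, $\tau=0.1$, $\eta=0.002$, and $W$ equal to its expectation. For $\epsilon_0=0.5,\ 2,\ 4$, the test certifies $0.48,\ 1.96,\ 3.82$ respectively. By Proposition 4, the test (2) certifies nothing at this $\tau$, for any $m$.

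## 7 Discussion

The cost of an imperfect proxy is governed by a game on one record. This gives a direct replacement for the additive correction, together with a threshold that is optimal to first order.

Some limitations remain. When $\tau$ is below the scale $\gamma\sqrt{c'\Lambda}/m$, we claim no improvement over the recursion (2), whose sampling error may be smaller. For finite label and guess sets, $V_\xi(\mathbf P)$ is a convex program, but its size can be exponential in the number of classes, and the maximization over $\mathbf P$ need not be convex. Theorem 7 covers only label randomizers. Finally, a bound on the proxy error must still be assumed, and Corollary 8(c) shows that this cannot be avoided in general.

## Appendix A: Simulation-based differential privacy

We use the following standard closure properties, which hold for both notions of privacy.

**Lemma 9.** If $\mu\approx_f\nu$, then $\mu(g)\le\bar f(\nu(g))$ for every measurable $g$ with values in $[0,1]$. Post-processing an $f$-private channel gives an $f$-private channel. So does choosing an $f$-private channel at random, independently of the label, and revealing the choice.

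*Proof.* By Jensen's inequality,
$$\mu(g)=\int_0^1\mu(g>s)\,ds\le\int_0^1\bar f(\nu(g>s))\,ds\le\bar f(\nu(g)).$$
This gives closure under post-processing. For the last claim, apply the privacy inequality conditionally on the choice and use Jensen's inequality again. ∎

Averaging $K_y\approx_fK_{y'}$ over $y'\sim Q_i$ shows that replacement privacy implies Definition 1.

For binary labels and uniform $Q$, the inequality $K_Q\le e^{\epsilon'}K_y$ is equivalent to $K_{1-y}\le(2e^{\epsilon'}-1)K_y$. If it holds for both labels, then $K_y\le(2-e^{-\epsilon'})K_Q\le e^{\epsilon'}K_Q$. So the two pure notions coincide under $e^\epsilon=2e^{\epsilon'}-1$.

The appendix of Kalemaj et al. displays only the inequality $K_y(E)\le\bar f(K_Q(E))$, but their game requires both directions. For example, publishing a binary label satisfies that inequality with $\bar f(s)=\min(1,2s)$ and uniform $Q$. Yet guessing $b=1$ on a mismatch is never wrong.

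## Appendix B: Auditing $f$-differential privacy

### B.1 Pinning

We include the attacker's coins in $\theta$, so that the attacker is deterministic.

A *pinning* is a set $I\subseteq[m]$ together with values $(y_j,z_j)\in\mathcal Y^2$ for $j\in I$. In the *pinned game*, each $j\in I$ has training label $Y_j=y_j$, displayed label $Z_j=z_j$, and score $U_j=1$ whatever the attacker does. The other records are *free* and are treated as in Algorithm 1.

Fix $t\in\mathbb R$ and $\eta>0$, and let $\phi(s)=e^{-\eta(t-s)_+}$. In a pinned game, put
$$p=\mathbb E[\phi(W)],\qquad w=e^\eta p.$$
Let $\Pr^*$ be the probability measure with density $\phi(W)/p$, and let $\mathbb E^*$ be its expectation.

For a free record $i$, define $H_i=\phi\big(1+\sum_{j\ne i}U_j\big)$. Then

$$\phi(W)\le H_i\le e^\eta\phi(W),\qquad\text{and }H_i=\phi(W)\text{ when }U_i=1. \tag{6}$$

Let $\omega=(\theta,Y_{-i})$, and let $K^i_y$ be the law of $\omega$ when $Y_i$ is set to $y$. If $M$ is $f$-private, then so is $K^i$, by Lemma 9.

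Both $H_i$ and $A_i$ are functions of $(\omega,Z_i,S_{-i})$. The artifacts $S_{-i}$ of the other free records are independent of $(\theta,Y,S_i)$. Let $h_i(\omega,z)\in(0,1]$ be the average of $H_i$ over $S_{-i}$, with $Z_i$ set to $z$.

**Lemma 10 (Pinning).** Suppose $\Pr[W\ge t]\ge\gamma$ in the original game. Then there is a pinning for which $p\ge\gamma$,

$$\sum_{i\notin I}\mathbb E^*[U_i]\ge t-\Lambda/\eta, \tag{7}$$

and

$$K^i_y\big(h_i(\cdot,z)\big)\le w\qquad\text{for all }i\notin I\text{ and }y,z\in\mathcal Y. \tag{8}$$

*Proof.* The empty pinning has $p\ge\gamma$. As long as some way of pinning one more record multiplies $p$ by more than $e^\eta$, adopt it. This stops after at most $m$ steps, with $p\ge\gamma e^{\eta|I|}$.

The left side of (8) is exactly the value that $p$ would take if record $i$ were also pinned to $(y,z)$. So (8) is the stopping condition.

Finally, Jensen's inequality gives
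$$\eta\,\mathbb E^*[t-W]\le\mathbb E^*\Big[\ln\frac1{\phi(W)}\Big]\le\ln\mathbb E^*\Big[\frac1{\phi(W)}\Big]=\ln\frac1p\le\Lambda-\eta|I|.$$
Since $W=|I|+\sum_{i\notin I}U_i$, this is (7). ∎

### B.2 Proofs of Theorem 3 and Proposition 4

We use the following consequence of concavity twice:

$$\text{if }\Psi\text{ is concave, }\Psi(0)\ge0\text{ and }a\le\Psi(a),\text{ then }s\le\Psi(s)\text{ for all }s\in[0,a]. \tag{9}$$

**Lemma 11.** Take the scores $\mathbf 1[a=b]$, an $f$-private mechanism, and a pinning satisfying (8). For a free record $i$, let $\alpha_i=\mathbb E[H_i\mathbf 1(A_i=b_i)]$ and $\beta_i=\mathbb E[H_i\mathbf 1(A_i=1-b_i)]$. Then
$$\alpha_i\le\tfrac32\tau_iw+\bar f\big(\beta_i+\tau_i\min\{\alpha_i,w/2\}\big).$$

*Proof.* Drop the index $i$ from $K,P,Q$. Let $F_z(\omega)$ and $G_z(\omega)$ be the averages over $S_{-i}$ of $H_i\mathbf 1(A_i=0)$ and $H_i\mathbf 1(A_i=1)$, with $Z_i$ set to $z$. By (8), $K_y(F_z)\le w$ and $K_y(G_z)\le w$ for all $y,z$. Conditioning on $b_i$ gives

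$$\alpha_i=\tfrac12\int K_z(F_z)\,P(dz)+\tfrac12\int K_P(G_z)\,Q(dz),$$
$$\beta_i=\tfrac12\int K_z(G_z)\,P(dz)+\tfrac12\int K_P(F_z)\,Q(dz).$$

Let $R=P\wedge Q$, so that $P-R$ and $Q-R$ each have mass $\tau_i$. Then

$$\alpha_i\le\tau_iw+\tfrac12\int\big[K_z(F_z)+K_P(G_z)\big]R(dz),\qquad\beta_i\ge\tfrac12\int\big[K_z(G_z)+K_P(F_z)\big]R(dz). \tag{10}$$

Fix $z$. The TV bound and privacy give

$$K_P(G_z)\le K_Q(G_z)+\tau_iw\le\bar f\big(K_z(G_z)\big)+\tau_iw. \tag{11}$$

Similarly, $a=\sup_yK_y(F_z)$ satisfies $a\le\bar f(K_Q(F_z))\le\bar f(K_P(F_z)+\tau_ia)$. By (9),

$$K_z(F_z)\le\bar f\big(K_P(F_z)+\tau_iK_z(F_z)\big). \tag{12}$$

Insert (11) and (12) into (10) and apply Jensen's inequality. It applies to measures of mass at most $1$, because $\bar f(0)\ge0$. We obtain
$$\alpha_i\le\tfrac32\tau_iw+\bar f\Big(\beta_i+\tau_i\cdot\tfrac12\int K_z(F_z)\,R(dz)\Big).$$
The lemma follows because $\frac12\int K_z(F_z)\,R(dz)\le\min\{\alpha_i,w/2\}$. ∎

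*Proof of Theorem 3.* Suppose that (3) holds and $\Pr[C\ge c]\ge\gamma$. Apply Lemma 10 with $t=c$, and put
$$X=\frac1m\sum_{i\notin I}\mathbb E^*[U_i],\qquad X_0=\frac{c-\Lambda/\eta}m.$$
Then $X\ge X_0$ by (7), and $X_0>0$ by (3). By (6) and the limit on guesses,
$$\frac1m\sum_{i\notin I}\alpha_i=pX,\qquad\frac1m\sum_{i\notin I}\beta_i\le w\Big(\frac{c'}m-X\Big)\le w\Big(\frac{c'}m-X_0\Big).$$
Also $\frac1m\sum_{i\notin I}\tau_i\min\{\alpha_i,w/2\}\le w\min\{\tau_\infty X,\tau/2\}$. Summing Lemma 11 with weights $1/m$ and using Jensen's inequality gives
$$pX\le\tfrac32\tau w+\bar f\Big(w\Big[\frac{c'}m-X_0+\min\{\tau_\infty X,\tau/2\}\Big]\Big).$$
Divide by $p$ and use (1) with $\lambda=p/\gamma\ge1$. This gives $X\le\Psi(X)$, where
$$\Psi(s)=\tfrac32e^\eta\tau+\frac1\gamma\bar f\Big(\gamma e^\eta\Big[\frac{c'}m-X_0+\min\{\tau_\infty s,\tau/2\}\Big]\Big).$$
The function $\Psi$ is non-negative, non-decreasing and concave. By (9), $X_0\le\Psi(X_0)\le\Psi(c/m)$, which contradicts (3). ∎

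*Proof of Proposition 4.* Suppose (4) fails, that is, $r_c\le\bar g(h_c)$. Then $h_{c-1}\le h_c$, and hence $r_{c-1}\le r_c$. Since $\bar g^{-1}$ is non-decreasing, induction gives $h_j\le h_{j+1}$ and $r_j\le r_{j+1}$ for all $j$. Thus $r_0+h_0\le\gamma c'/m<c'/m$, and the test does not reject. This proves (4).

Put $n=(c'-c)/m$ and $s'=\gamma n+\tau$. Since $\bar f(s)\ge\min(s,1)$, inequality (4) gives $s'<\gamma c/m$. In particular $\tau<\gamma c'/m$.

For the second statement, let $\eta=\sqrt{\Lambda/c'}\le1/2$ and $\rho=\Lambda/(\eta m)=\eta c'/m=\sqrt{c'\Lambda}/m$. Define
$$s=\gamma e^\eta(n+\rho+\tau/2),\qquad d=\gamma\big(\rho+\tfrac32e^\eta\tau\big).$$
It suffices to show that $\bar f(s)+d<\gamma c/m$.

We have $n+2\tau\le s'/\gamma<c'/m$, $\rho\le c'/(2m)$ and $e^\eta-1\le1.3\eta$. Therefore
$$\frac{s+d}\gamma=n+2\tau+2\rho+(e^\eta-1)(n+2\tau+\rho)\le n+2\tau+4\rho.$$
The assumption on $\tau$ says that $\gamma(2\tau+4\rho)\le\tau$. Hence $s+d\le s'$.

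The function $\psi(x)=1-f(x)-x$ is concave. Symmetry gives $f(f(s'))\le s'$, so $\psi(f(s'))\ge\psi(s')$. By (4), $f(s')>1/2>s'$. It follows that $\psi$ is non-decreasing on $[0,s']$, and so
$$\bar f(s)+d\le\bar f(s)+s'-s\le\bar f(s')<\gamma c/m.\qquad∎$$

### B.3 Proof of Theorem 5

Suppose $\Pr[W\ge t]\ge\gamma$, and work in the pinned game of Lemma 10. We construct a strategy for each record. A pinned record gets the strategy that survives with constant probability $\gamma$ and always abstains.

**The strategy for a free record.** Write $h=h_i$, and let $\bar h(\omega)=\int h(\omega,z)\,Q_i(dz)$. Let $r(\cdot\mid\omega,z)$ be the law of $A_i$ when $Z_i$ is set to $z$ and the law of $S_{-i}$ is reweighted by $H_i/h(\omega,z)$.

- The channel draws $\omega\sim K^i_y$. It outputs $\omega$ with probability $\gamma\bar h(\omega)/w\le1$, and otherwise aborts.
- On input $(\omega,z)$, the rule answers according to $r(\cdot\mid\omega,z)$ with probability $\min\{1,h(\omega,z)/\bar h(\omega)\}$, and otherwise abstains.

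The channel is $f$-private by Lemma 9.

**Balance.** By (8), $\mu(y)=\gamma K^i_y(\bar h)/w\le\gamma$. Inequality (8) also gives $\mathbb E[H_i\mid b_i=0]\le w$, while $\mathbb E[H_i]\ge p$ by (6). Hence
$$\int\mu\,dP_i=\frac\gamma w\,\mathbb E[H_i\mid b_i=1]\ge\frac\gamma w(2p-w)=\gamma(2e^{-\eta}-1)\ge(1-2\eta)\gamma.$$

**Rate and payoff.** From now on, $h$ and $\bar h$ stand for $h(\omega,Z_i)$ and $\bar h(\omega)$. Let $g(a,y,b)\in[0,1]$ vanish at $a=\bot$, and put $\tilde g=\int g(a,Y_i,b_i)\,r(da\mid\omega,Z_i)$. The expectation of $g$ under the strategy, divided by $\gamma$, equals $\mathbb E[\min(h,\bar h)\,\tilde g]/w$. By the definition of $r$, we also have $\mathbb E[h\tilde g]=\mathbb E[H_i\,g(A_i,Y_i,b_i)]$.

Take $g=\mathbf 1[a\ne\bot]$ and then $g=u_i$, and use (6). With $\Delta_i=\mathbb E[(h-\bar h)_+]$, we get
$$\text{rate}_i\le{\Pr}^*[A_i\ne\bot],\qquad e^\eta\,\text{payoff}_i\ge\mathbb E^*[U_i]-\Delta_i/p.$$
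The rates thus sum to at most $c'$, and (7) gives

$$t-\Lambda/\eta\le e^\eta V_{2\eta}(\mathbf P)+\frac1p\sum_{i\notin I}\Delta_i. \tag{13}$$

**Blind attackers.** Here $h$ and $r$ do not depend on $z$. So the rule is blind, $\Delta_i=0$, and $\int\mu\,dP_i=\gamma\,\mathbb E[H_i]/w\ge(1-\eta)\gamma$. The same argument gives $t\le e^\eta V^{\mathrm{blind}}_\eta(\mathbf P)+\Lambda/\eta$. Every larger $t$ therefore has $\Pr[W\ge t]<\gamma$. Letting $t$ decrease to this bound proves (b).

**General attackers.** It remains to bound the $\Delta_i$. Let
$$\Phi=\mathbb E[\phi(W)\mid\theta,Y],\qquad\Phi_i=\mathbb E[\phi(W)\mid\theta,Y,S_i],$$
and let $d_i=\mathbb E[(\Phi_i-\Phi)_+]=\mathbb E[(\Phi-\Phi_i)_+]$.

We have $h=\mathbb E[H_i\mid\theta,Y,S_i]$ and $\bar h=\mathbb E[h\mid\theta,Y,b_i=1]$. By (6), $\Phi_i\le h\le e^\eta\Phi_i$. It follows that
$$h-\bar h\le(e^\eta-1)\Phi_i+(\Phi_i-\Phi)+\mathbb E[\Phi-\Phi_i\mid\theta,Y,b_i=1].$$
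The bit $b_i$ is fair and independent of $(\theta,Y)$, so the positive part of the last term has expectation at most $2d_i$. Therefore

$$\Delta_i\le(e^\eta-1)p+3d_i. \tag{14}$$

Under $\Pr^*$, the triple $(\theta,Y,S_i)$ has density $\Phi_i/p$ relative to its law under $\Pr$. If $S_i$ is redrawn from its original law, the density becomes $\Phi/p$. The TV distance between these two laws is $d_i/p$. Let $k_i$ be the KL divergence of the first from the second.

Under $\Pr$, the free artifacts are independent of each other and of $(\theta,Y)$. KL divergence from a product measure is at least the sum of the divergences of the marginals. Applying this conditionally on $(\theta,Y)$, and then the chain rule, gives
$$\sum_{i\notin I}k_i\le\mathrm{KL}({\Pr}^*\,\|\,\Pr)=\mathbb E^*\Big[\ln\frac{\phi(W)}p\Big]\le\ln\frac1p\le\Lambda.$$
By the Pinsker and Cauchy–Schwarz inequalities, $\sum_{i\notin I}d_i/p\le\sqrt{m\Lambda/2}$. Combining this with (13), (14) and $V_{2\eta}\le m$ gives
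$$t\le V_{2\eta}(\mathbf P)+\Lambda/\eta+2m(e^\eta-1)+3\sqrt{m\Lambda/2}.$$

Take $\eta=\sqrt{\Lambda/m}$. If $\eta\le1/2$, then $e^\eta-1\le1.3\eta$, and the last three terms sum to less than $6\sqrt{m\Lambda}$. This proves (a). If $\eta>1/2$, then (a) is trivial, because $6\sqrt{m\Lambda}>m\ge W$. ∎

### B.4 Proof of Theorem 6

**Lemma 12 (Assembling strategies).** Let $0<\gamma'\le1$. For each $i$, let $K^i$ be an $f$-private channel whose survival probability is at most $\gamma'$ everywhere and equals $\gamma'$ for $P_i$-almost every label. Then there is an $f$-private mechanism that, under $\mathbf P$, outputs a tuple $(\omega_1,\dots,\omega_m)$ with probability $\gamma'$ and otherwise aborts. Given no abort, the pairs $(Y_i,\omega_i)$ are independent, and each has its one-record law conditioned on survival.

*Proof.* Let $L^i_y$ be the restriction of $K^i_y/\gamma'$ to non-abort outputs. It has mass at most $1$. Let $M(y)$ put the measure $\gamma'\bigotimes_iL^i_{y_i}$ on tuples and the remaining mass on $\dagger$.

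For fixed $i$ and $y_{-i}$, we can sample $M(y)$ as follows. Run $K^i$ on $y_i$. For each $j\ne i$, draw from $L^j_{y_j}$, treating its missing mass as an abort. Output $\dagger$ if any step aborts. This is a post-processing of $K^i$, so $M$ is $f$-private.

On the event of no abort, the labels and outputs have joint measure $\gamma'\bigotimes_i\big[P_i(dy)L^i_y(d\omega)\big]$. Each bracketed factor is a probability measure, which gives the remaining claims. ∎

*Proof of Theorem 6(a).* Note that $2\eta=\zeta^2$. Choose $\zeta^2$-balanced strategies with total rate at most $c'$ and total payoff at least $V_{2\eta}(\mathbf P)-\zeta m$. Put $\gamma'=(1+\zeta)\gamma<1$ and $\lambda=\frac{1+\zeta}{1-\zeta}$.

Fix a record, and let $B=\{y:\mu(y)\ge(1-\zeta)\gamma\}$. Markov's inequality applied to $1-\mu/\gamma$ gives $P_i(B)\ge1-\zeta$. Let $P_i'=P_i(\cdot\mid B)$, so that $\mathrm{TV}(P_i',P_i)\le\zeta$.

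Define a channel $K'$ as follows. For $y\in B$, multiply the non-abort part of $K_y$ by $\gamma'/\mu(y)\in[1,\lambda]$, and abort with probability $1-\gamma'$. For other $y$, leave $K_y$ unchanged. Because $\gamma\le1/2$, each $y\in B$ satisfies
$$1\ge\frac{1-\gamma'}{1-\mu(y)}\ge\frac{1-\gamma-\zeta\gamma}{1-\gamma+\zeta\gamma}\ge\frac1\lambda.$$
Thus $K_y/\lambda\le K_y'\le\lambda K_y$ for all $y$, and the same holds for mixtures. By (1), $K'$ is $f_\zeta$-private.

Let $a_i(y)$ be the expected score, and $g_i(y)$ the probability of guessing, given $Y_i=y$ and survival. Neither is changed by the rescaling. We have
$$\text{payoff}_i=\int a_i\frac\mu\gamma\,dP_i\le\int a_i\,dP_i'+\zeta,$$
$$\text{rate}_i=\int g_i\frac\mu\gamma\,dP_i\ge(1-\zeta)^2\int g_i\,dP_i'\ge\int g_i\,dP_i'-2\zeta.$$

Apply Lemma 12 to the channels $K'$ under $\mathbf P'$, and run each record's rule on $(\omega_i,Z_i)$. Given no abort, the records are independent. By Hoeffding's inequality, with conditional probability at least $1-2e^{-2m\zeta^2}$, the total score is at least $V_{2\eta}(\mathbf P)-3\zeta m$ and there are at most $c'+3\zeta m$ guesses. The attacker keeps only the first $c'$ guesses, which then loses at most $3\zeta m$ more.

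Finally,
$$e^{2m\zeta^2}>2m\zeta^2=8\Lambda/\zeta^2>2(1+\zeta)/\zeta,$$
so $\gamma'(1-2e^{-2m\zeta^2})>\gamma$. ∎

The construction also nearly preserves a KL bound. For $\zeta\le1/2$, splitting $\mathrm{KL}(P_i\|Q_i)$ over $B$ and its complement gives $\mathrm{KL}(P_i'\|Q_i)\le(\mathrm{KL}(P_i\|Q_i)+\mathsf H(\zeta))/(1-\zeta)$, where $\mathsf H$ is the binary entropy in nats.

*Proof of Theorem 6(b).* By post-processing, we may assume that each channel outputs either $\dagger$ or a deterministic rule $\mathcal Y\to\mathcal A\cup\{\bot\}$.

For each entry $(Q,u)$ of the list, let $\mathcal S_\xi$ be the set of pairs $(P,K)$ such that $\mathrm{TV}(P,Q)\le\tau$ and $K$ is $f$-private and $\xi$-balanced for $P$. These sets are compact and decrease to $\mathcal S_0$ as $\xi\downarrow0$. Payoff and rate are continuous in $(P,K)$. So every pair in $\mathcal S_{2\eta}$ can be replaced by one in $\mathcal S_0$, changing its payoff and rate by $o(1)$ uniformly.

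Make this replacement in a near-maximizer of (5), and apply Lemma 12 with $\gamma'=\gamma$. Hoeffding's inequality and truncation to $c'$ guesses finish the proof as in (a). ∎

### B.5 Proof of Theorem 7

Fix a group, with proxy $Q$ and true law $J$ of $(Y_i,A_i)$. Let $\mathcal S_\xi$ be as above, but for channels with outputs in $\mathcal A\cup\{\dagger\}$, where $\dagger$ is an isolated point. Let $\mathcal J_\xi$ be the corresponding set of measures $P(y)K_y(da)/\gamma$ on $\mathcal Y\times\mathcal A$. The elements of $\mathcal J_0$ are probability measures.

By Lemma 9 and approximation in $L^1$, the relation $\approx_f$ can be tested on continuous functions with values in $[0,1]$. So the sets $\mathcal S_\xi$ are weakly compact, and they decrease to $\mathcal S_0$. Consequently $\mathcal J_0$ is compact, and for every continuous $u$,

$$\max_{J'\in\mathcal J_\xi}J'(u)\ \downarrow\ \max_{J'\in\mathcal J_0}J'(u)\qquad\text{as }\xi\downarrow0. \tag{15}$$

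Suppose first that, in every group, $J$ lies in the closed convex hull of $\mathcal J_0$. The mixtures of elements of $\mathcal J_0$ under Borel probability measures form a compact convex set, so each $J$ is such a mixture.

Choose any $J_i'$ in the set $\mathcal J_0$ of each record. Lemma 12 gives an $f$-private mechanism and a $\mathbf P\in\mathcal P$ for which, with probability $\gamma$, the labels and output follow $\bigotimes_iJ_i'$. (If $\dagger$ is not a legal output, replace it by any fixed one.) A level-$\gamma_0$ audit therefore rejects with probability at most $\gamma_0/\gamma$ under $\bigotimes_iJ_i'$. Averaging over independent choices of the $J_i'$ gives the same bound under the true law. Since $\gamma_0/\gamma<1$, this contradicts the hypothesis.

So in some group, $J$ lies outside the closed convex hull. By the separation theorem, there is a continuous $u$ with $J(u)>\max_{J'\in\mathcal J_0}J'(u)$. All these measures have mass $1$, so we may rescale $u$ to take values in $[0,1]$. Use the score $u$ in this group and $0$ elsewhere.

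Given a blind $\eta$-balanced strategy, compose its channel with its rule and replace $\bot$ by an arbitrary guess. This gives an element of $\mathcal J_\eta$ with at least the same payoff. By (15), for large $m$ the threshold of the blind test is below $\mathbb E[W]$ by $\Omega(m)$. Hoeffding's inequality completes the proof. ∎

## Appendix C: Auditing randomized response

*Proof of Corollary 8.* Consider a blind balanced strategy that is $\epsilon$-DP under replacement. Let $k_y(a)$ be the probability that it survives and guesses $a$ on label $y$, divided by $\gamma$. Then $k_y(0)+k_y(1)\le1$ and $k_y(a)\le e^\epsilon k_{1-y}(a)$. Hence
$$k_0(0)+e^{-\epsilon}k_1(1)\le1,\qquad k_1(1)+e^{-\epsilon}k_0(0)\le1.$$
The non-negative solutions form the convex hull of $(0,0)$, $(1,0)$, $(0,1)$ and $(p_\epsilon,p_\epsilon)$. So the payoff is at most
$$\max\{p_\epsilon,P_i(0),P_i(1)\}.$$
This one-record calculation is the binary case of the linear program in Ghazi et al. (2021).

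Under randomized response, the fraction of correctly reported labels converges to $p_{\epsilon_0}$, whatever the label distributions are.

(a) The threshold per scored record is at most $\max\{p_\epsilon,q+\tau\}+o(1)$. So each $\epsilon<\epsilon_0$ is rejected with probability tending to $1$. The threshold is also at least $p_\epsilon$ per scored record, as shown by the strategy that runs randomized response with probability $\gamma$ and otherwise aborts. So each $\epsilon>\epsilon_0$ is rejected with probability tending to $0$.

(b) Here $\tau_i\le\frac12$, and convexity gives $\max\{p_\epsilon,\frac12+\tau_i\}\le p_\epsilon+2\tau_i(1-p_\epsilon)$. The threshold per record is thus at most $1-(1-2\tau)(1-p_\epsilon)+o(1)$. Its leading term is below $p_{\epsilon_0}$ exactly when $\epsilon<\epsilon^*$.

(c) For the first claim, draw fair bits $a_i$, set $P_i(a_i)=p_{\epsilon_0}$, and let the mechanism output the constant $(a_1,\dots,a_m)$. Every such instance satisfies the hypothesis with $\epsilon=0$. Averaged over the bits, the labels and output have the same law as under randomized response on uniform labels. So the audit rejects with probability at most $\gamma$.

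For the second claim, we may assume $\epsilon\le\epsilon_0$. Choose $\tau'\in[0,\tau)$ with $1-p_{\epsilon_0}=(1-2\tau')(1-p_\epsilon)$. Treat the records independently. With probability $2\tau'$, let $P_i$ be a point mass on a fair bit and hard-wire that bit as the output. Otherwise, let $P_i$ be uniform and apply randomized response with parameter $\epsilon$.

Every resulting mechanism is $\epsilon$-DP, and the average TV distance is at most $\tau$ with probability $1-o(1)$. The averaged law is again that of randomized response with parameter $\epsilon_0$ on uniform labels. So the audit rejects with probability at most $\gamma+o(1)$. ∎

## Appendix D: An example in which the additive correction is too small

Proxy error enters the game twice: through the displayed label, as in (10), and through the simulator, as in (11) and (12). A single shift by $\tau$ does not always cover both.

Let $m=1$. Let $Q$ be uniform on $\{1,\dots,8\}$ and $P$ uniform on $\{2,\dots,9\}$, so that $\tau=1/8$. Put $v=(1,-1,0,0)$ and $v'=(0,0,1,-1)$. Define a mechanism with four outputs by $M_y=\frac14(\mathbf 1+v_y)$, where
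$$v_1=-v,\qquad v_2=v_9=v,\qquad v_3=v_4=v_5=v',\qquad v_6=v_7=v_8=-v'.$$
Then $M_Q$ is uniform and $\mathrm{TV}(M_y,M_Q)=1/4$ for every $y$. So $M$ is $f$-private for $\bar f(s)=\min(1,s+1/4)$.

We have $M_P=\frac14(\mathbf 1+v/4)$. Hence $\mathrm{TV}(M_2,M_P)=3/16$, and $\mathrm{TV}(M_z,M_P)=5/16$ for $3\le z\le8$. The attacker's views under $b=0$ and $b=1$ are therefore at TV distance
$$\frac18+\frac18\Big(\frac3{16}+6\cdot\frac5{16}\Big)=\frac{49}{128}.$$
The best attacker is correct with probability $177/256$.

Now take $c=c'=1$ and $\gamma=11/16=176/256$. Here $\bar g(s)=\min(1,s+3/8)$, so (2) gives $r_0=11/16$ and $h_0=5/16$. The test rejects, although $\Pr[C\ge1]>\gamma$.

This example uses $\gamma>1/2$. In the range covered by the second part of Proposition 4, the test (2) is valid, as a consequence of Theorem 3.
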